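# The Worst Case Is Every Case: Tight Rates for Linear Distributed Optimization Methods over Time-Varying Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed optimization with condition number $\kappa$ over time-varying undirected networks with spectral gap at least $1/\chi$. A worst-case graph sequence is known to require $\Theta(\chi\sqrt\kappa)$ rounds per digit of accuracy. We prove that a linear method that does not diverge on these networks needs $\Omega(\min\{\chi\sqrt\kappa,\kappa\})$ rounds on *every* positive semi-definite mixing sequence in the class, including exact averaging. The method may use any amount of memory, any number of vectors per round, time-varying coefficients and exact local minimization. The bound is tight on every such sequence when $\kappa\ge\chi^2$, and a refinement is tight on expanders and rings without this restriction. We also give a dual method that avoids the bound when each graph lasts for two exchanges.

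## I. Introduction

Sensor networks, vehicle fleets and federated learning systems solve optimization problems over links that appear and disappear. Such a network may be well connected most of the time and poorly connected on rare occasions. One would like a method that survives the bad networks and runs quickly on the good ones.

We study this question for the problem

$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$

where only agent $i$ knows $f_i$. The functions have condition number $\kappa$, and the mixing matrices have spectral gap at least $1/\chi$. We count the communication rounds needed to reduce the error by a constant factor.

On a fixed graph the optimal count is $\sqrt{\chi\kappa}$ [3]. On time-varying graphs, DIGing [2] and the dual method PANDA of Maros and Jaldén [1] converge linearly. Maros and Jaldén observed that hand-tuned momentum speeds up PANDA on well-connected random graphs, and they left its analysis open. The accelerated dual method of [4] tolerates rare changes of the graph, but it can diverge under frequent ones [5]. The methods of [5]–[7] tolerate arbitrary changes and need $O(\chi\sqrt\kappa)$ rounds. This is optimal in the worst case [7], even if few edges change per round [8]. Faster rates are available if the matrices are promised to vary slowly [9].

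The lower bounds in [7], [8] cover adaptive methods, but they concern specially constructed graph sequences. They leave open whether a method that is safe at parameter $\chi$ can be much faster on the network it actually meets.

In this paper we answer this question for linear methods. This class contains the methods of [1]–[7] and the fixed-coefficient family analyzed in [10]. Our results are as follows.

1. If $\kappa\ge\chi^2$, the best safe linear method needs $\Theta(\chi\sqrt\kappa)$ rounds on every positive semi-definite sequence in the class. The quality of the actual network has no effect on the order of the rate.
2. On expanders and rings with actual gap $1/\chi_0$, it needs $\Theta(\min\{\chi\sqrt\kappa,\chi_0\kappa\})$ rounds. The designer can tune for the worst network or give up acceleration, and no compromise does better.
3. If each graph can be used for two consecutive exchanges, a linear dual method with no network parameters converges on all sequences. It needs $O(\chi_0\sqrt\kappa)$ rounds on every fixed graph.

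Treating a method as a polynomial and applying potential theory is classical [12], [13]. Our use of time variation is inspired by necessity proofs in robust control [14]. The new step is a way for undirected switching to imitate a problem with complex Hessians, at a cost much smaller than the spectral gap.

Section II describes the methods, and Section III states the results. Section IV proves the lower bound from five statements that are established in the Appendix. Section V gives examples and Section VI concludes.

## II. Algorithms and intuition

Let $\Pi=\frac1n\mathbf 1\mathbf 1^T$, and let $W(k)$ be the mixing matrix of round $k$. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with the identity. Let $f(x)=\sum_i f_i(x_i)$, and let $x^\star$ consist of $n$ copies of the solution of (1).

As in [1], the dual problem is to minimize the conjugate $f^*$ over $\mathcal Y=\{y:\Pi y=0\}$. Its solution $y^\star$ satisfies $\nabla f^*(y^\star)=x^\star$. The dual gradient method (cf. [11]), with strong convexity constant $\mu$, is

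$$x(k)=\nabla f^*(y(k)),\qquad y(k+1)=y(k)-\tfrac\mu2(I-W(k))x(k).\tag{2}$$

It needs no knowledge of the network, but it is not accelerated.

Momentum can be added safely in continuous time. For any symmetric $\Lambda(t)$, the flow $\dot y=\Lambda v$, $\dot v=-\Lambda\nabla f^*(y)$ conserves $f^*(y)+\frac12\|v\|^2$, because the two cross terms cancel. A similar cancellation appears in saddle-point flows [15]. In discrete time we first move along $\Lambda v$ and then evaluate the gradient. This takes two consecutive exchanges, and the cancellation survives if both use the same matrix.

**Algorithm 1 (two-exchange dual method).** Set $y=v=0$. For $t=0,1,\dots$, let $\Lambda=(I-W(2t))/6$. Each agent $i$:

1. Exchanges $v_i$ and computes $d_i=(\Lambda v)_i$.
2. Computes $x_i=\arg\min_{x}\ f_i(x)-(y_i+d_i)^Tx$.
3. Exchanges $x_i$ over the same graph and computes $g_i=\mu(\Lambda x)_i$.
4. Sets $y_i\leftarrow y_i+d_i-g_i$ and $v_i\leftarrow v_i-g_i-d_i/\sqrt\kappa$.

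We will show that no linear method can achieve the same effect when the graph may change after every exchange. It suffices to describe how a method acts on quadratics $f_i(x)=\frac12x^TH_ix-b_i^Tx$.

**Definition 1 (linear method).** In round $k$, agent $i$ holds finitely many vectors $z_i^1(k),z_i^2(k),\dots$ and outputs $x_i(k)=z_i^1(k)$. They satisfy $z_i^l(0)=\varphi^l(H_i)b_i$ and

$$z_i^l(k+1)=\sum_{l'}\Big(\varphi_k^{ll'}(H_i)\,z_i^{l'}(k)+\psi_k^{ll'}(H_i)\sum_jw_{ij}(k)\,z_j^{l'}(k)\Big).\tag{3}$$

The coefficients are arbitrary real functions applied to the spectrum of $H_i$. They and the number of vectors may depend on $k$ and on the constants $\mu,L,\chi$ of Section III. They do not depend on $i$, $n$, $p$ or the realized matrices.

Gradient, dual, proximal and local Newton steps all have this form. So do gradient tracking, error feedback, inner consensus loops and scheduled restarts, when started from zero.

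The intuition for the lower bound is the following. Rotating the agents' Hessians by imaginary angles of order $1/\sqrt\kappa$ makes their average singular, so the residual cannot decrease there. By analyticity, a method that is fast at real angles must grow quickly at slightly larger complex angles. A switching network can imitate these angles and turn that growth into divergence.

## III. Convergence rates

**Assumption 1 (mixing matrices).** Each $W(k)$ belongs to the set $\mathcal W_n(\chi)$ of $n\times n$ matrices such that:

- (P1) $W$ is symmetric with nonnegative entries. Its positive off-diagonal entries are the links of the graph.
- (P2) $W\mathbf 1=\mathbf 1$.
- (P3) $\|W-\Pi\|\le1-1/\chi$.

These sequences satisfy the joint spectrum assumption of [1], [2] with parameters $(B,\delta)$ when $1-1/\chi=\delta^{1/B}$. Our lower bound therefore also applies to methods that converge under that assumption.

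**Assumption 2 (objective functions).** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

Call a nonnegative sequence $\Gamma_k$ *subexponential* if $\limsup_k\Gamma_k^{1/k}\le1$.

**Assumption 3 (stability).** For all $n$ and $p$, every quadratic problem satisfying Assumption 2, and every sequence in $\mathcal W_n(\chi)$, the sequence $\|x(k)\|$ is subexponential.

Assumption 3 does not require convergence. We say that a run has *exponent* $r$ if $\limsup_k\frac1k\log\|x(k)-x^\star\|\le-r$.

**Theorem 1 (lower bound on every network).** *Let $\chi\ge2$, and let a linear method satisfy Assumption 3. Let $n\ge2$, and let $\{W(k)\}$ be any sequence of positive semi-definite matrices in $\mathcal W_n(\chi)$. Choose labels $\alpha_1,\dots,\alpha_n\in[-1,1]$ and put*

$$\sigma^2=\frac1{2n^2}\sum_{i,j}(\alpha_i-\alpha_j)^2,\qquad \beta=\sup_k\max_i\sum_jw_{ij}(k)(\alpha_i-\alpha_j)^2 .$$

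*If $\sigma^2\kappa\ge36$, there is a quadratic problem with $p=2$ satisfying Assumption 2 on which the method, run over $\{W(k)\}$, fails to have exponent*

$$r=\frac{1200}{\sigma\chi\sqrt\kappa}+\frac{800\,\beta}{\sigma^2\kappa}.\tag{4}$$

For a given sequence, let $r^\star$ be the supremum of the exponents that a linear method satisfying Assumption 3 can guarantee on all quadratic problems satisfying Assumption 2. Then $T^\star=1/r^\star$ is the optimal round count on that sequence. The method may be designed with the sequence known in advance.

**Corollary 1 (tight rates).** *Let $\kappa\ge72$, $\chi\ge2$ and $1\le\chi_0\le\chi$. Let the matrices $W(k)\in\mathcal W_n(\chi_0)$ be positive semi-definite, with $n\ge2$. There are absolute constants $c,C>0$ such that*

$$c\min\{\chi\sqrt\kappa,\ \kappa\}\le T^\star\le C\min\{\chi\sqrt\kappa,\ \chi_0\kappa\}.$$

*In particular, $T^\star=\Theta(\chi\sqrt\kappa)$ if $\kappa\ge\chi^2$. If there are labels with $\sigma^2\ge\frac12$ and $\beta=O(1/\chi_0)$, then*

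$$T^\star=\Theta\big(\min\{\chi\sqrt\kappa,\ \chi_0\kappa\}\big).\tag{5}$$

*Proof.* Labels $\pm1$, split as evenly as possible, give $\sigma^2\ge8/9$ and $\beta\le4$. The lower bounds then follow from (4).

The upper bounds come from known methods. ADOM is linear. By [5, Theorem 1], applied to the gossip matrices $I-W(k)$ with nonzero eigenvalues in $[1/\chi,2]$, its squared error is $O((1-\frac1{14\chi\sqrt\kappa})^k)$ on every sequence in $\mathcal W_n(\chi)$.

For (2), recall that $f^*$ is $\frac1\mu$-smooth and $\frac1L$-strongly convex. One step decreases it by at least

$$\frac\mu4x^T(I-W)x\ge\frac{\mu}{4\chi_0}\|(I-\Pi)x\|^2\ge\frac{f^*(y)-f^*(y^\star)}{2\chi_0\kappa}.$$

The same estimate with $\chi$ in place of $\chi_0$ gives Assumption 3. ∎

**Theorem 2 (two exchanges per graph avoid the bound).** *Let Assumptions 1 and 2 hold, and let $W(2t+1)=W(2t)$ for all $t$. After $t$ iterations, Algorithm 1 satisfies*

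$$\|x-x^\star\|^2=O\Big(\big(1-\tfrac1{12\chi\kappa}\big)^t\Big).$$

*If the sequence is eventually equal to one matrix in $\mathcal W_n(\chi_0)$, then*

$$\|x-x^\star\|^2=O\Big(\big(1-\tfrac1{96\chi_0\sqrt\kappa}\big)^t\Big).$$

Algorithm 1 sends one vector per round and uses neither $\chi$ nor $\chi_0$. Thus two consecutive exchanges of one vector achieve what a single exchange of arbitrarily many vectors cannot. Theorem 2 is proved in the Appendix.

## IV. Proof of Theorem 1

Put $a=1/\chi$. All problems below have Hessian eigenvalues in $\{\mu,L\}$. The block diagonal Hessian is then $\mu I+(L-\mu)E$ for an orthogonal projection $E$. Unrolling (3) gives $x(k)=P_k[I,W(t)]\,b$, where

$$P_k[S_t,V_t]=\sum c\;F_kN_{k-1}F_{k-1}\cdots N_0F_0 .\tag{6}$$

The sum is over all choices $F_t\in\{E,I-E\}$ and $N_t\in\{S_t,V_t\}$. Each real coefficient $c$ depends only on the method, on $k$ and on the choices. We use (6) to define $P_k$ for arbitrary operators $S_t,V_t$ on any space that carries a projection $E$. It is linear in each pair $(S_t,V_t)$.

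A *model* is a finite-dimensional complex Hilbert space $\mathcal H$ with orthogonal projections $E$ and $Q\ne I$. The projection $Q$ plays the role of $\Pi$, and $Q^\perp=I-Q$. An operator $M$ is *admissible* if it is Hermitian, $MQ=Q$ and $\|M-Q\|\le1-a$.

The first three statements extract increasingly strong bounds from Assumption 3.

**(A1)** For fixed Hessians, the supremum of $\|P_k[I,W(t)]\|$ over all sequences in $\mathcal W_n(\chi)$ is subexponential.

**(A2)** Every model has a subexponential sequence $\Gamma_k$ such that $\|P_k[Z_t,Z_tM_t]\|\le\Gamma_k$ for all admissible $M_t$ and all contractions $Z_t$ commuting with $E$ and $Q$.

**(A3)** Let a model split orthogonally as $\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_1\subseteq\ker Q$ is invariant under $E$. There is a subexponential sequence $\Gamma_k$, depending only on the model and the splitting, such that

$$\big\|P_k[D^2,\ D(I-aQ^\perp-A_t^*B_t)D]\big\|\le\Gamma_k$$

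whenever the following conditions hold for some $s>0$:

- $D=D_0\oplus D_1$ commutes with $E$ and $Q$, with $\|D_0\|\le1$ and $\|D_1\|\le e^{-s/2}$.
- There are maps $R_t$ with $R_tQ=0$ and $\|R_t\|^2\le1-a$ such that $A_t-R_t$ and $B_t-R_t$ vanish on $\mathcal H_0$ and have squared norms at most $s/4$.

Here $A_t,B_t,R_t$ map $\mathcal H$ into a common Hilbert space. Statement (A3) says that non-Hermitian mixing on $\mathcal H_1$ can be paid for by damping $\mathcal H_1$ alone.

We now fix the sequence and the labels of Theorem 1. Let

$$\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad H_i(\zeta)=e^{\alpha_i\zeta\Omega}\begin{pmatrix}\mu&0\\0&L\end{pmatrix}e^{-\alpha_i\zeta\Omega},\qquad \bar H(\zeta)=\frac1n\sum_iH_i(\zeta).$$

Let $K=\operatorname{diag}(\alpha)\otimes\Omega$. Using the projection $E=I_n\otimes\operatorname{diag}(0,1)$, define the entire matrix function

$$\Phi_k(\zeta)=P_k[I,\ e^{-\zeta K}W(t)e^{\zeta K}].$$

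For real $\zeta$, the run with Hessians $H_i(\zeta)$ has $x(k)=e^{\zeta K}\Phi_k(\zeta)e^{-\zeta K}b$. Set

$$\eta=\frac3{\sigma\sqrt\kappa}\le\frac12,\qquad s=384a+88\eta\beta .$$

Then $0<s\eta\le r$, with $r$ as in (4).

**(A4)** If $0\le\operatorname{Im}\zeta\le\eta$, then $\limsup_k\frac1k\log\|\Phi_k(\zeta)\|\le s\eta$. Moreover, $\frac1k\log\|\Phi_k(\zeta)\|$ is bounded above, uniformly in such $\zeta$ and in $k\ge1$.

**(A5)** The matrix $\bar H(\mathrm iy_0)$ is singular for some $0<y_0\le\frac{12}{35}\eta$.

We use the following standard facts [16]. Let $F$ be an entire matrix function that is bounded on a closed strip or half-disk. Then $\log\|F\|$ is subharmonic, and

$$\log\|F(\zeta)\|\le\int\log\|F\|\,d\omega_\zeta,\tag{7}$$

where $\omega_\zeta$ is harmonic measure on the boundary. In the strip $0\le\operatorname{Im}\zeta\le1$, the upper line has measure $\operatorname{Im}\zeta$. In the upper half-disk of radius $\eta$, the arc has measure $\frac4\pi\arctan(y/\eta)$ as seen from $\mathrm iy$.

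To finish the proof, give all agents the same vector $b_i=b_0\in\mathbb R^2$. Let $X_k(\zeta)$ be the $2\times2$ matrix that maps $b_0$ to the first block of $e^{\zeta K}\Phi_k(\zeta)e^{-\zeta K}(\mathbf 1\otimes b_0)$. Define

$$\Psi_k(\zeta)=\bar H(\zeta)X_k(\zeta)-I .$$

Suppose that the method has exponent $r$ for every real $\zeta$ and every $b_0$. The minimizer is $\bar H(\zeta)^{-1}b_0$, so $\limsup_k\frac1k\log\|\Psi_k\|\le-r$ on $[-\eta,\eta]$. On the upper arc of radius $\eta$, the same limit is at most $s\eta\le r$ by (A4).

By (A5), $\Psi_k(\mathrm iy_0)$ has the eigenvalue $-1$, so its norm is at least $1$. Seen from $\mathrm iy_0$, the arc has measure $\omega\le\frac4\pi\cdot\frac{12}{35}<\frac12$. The uniform bound in (A4) lets us apply Fatou's lemma to (7), which gives

$$0\le\omega r-(1-\omega)r<0 .$$

This contradiction proves Theorem 1. ∎

## V. Examples

*Exact averaging and expanders.* If $\chi_0=O(1)$, then $T^\star=\Theta(\min\{\chi\sqrt\kappa,\kappa\})$. This holds even for two agents who average exactly in every round, although Nesterov's method would need only $O(\sqrt\kappa)$ rounds there. The whole slowdown comes from having to survive other networks.

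*Rings.* Take a fixed ring of $n\ge3$ agents with edge weights $1/4$, so that $1/\chi_0=\sin^2(\pi/n)$. The labels $\alpha_i=\cos(2\pi i/n)$ give $\sigma^2=\frac12$ and $\beta\le2/\chi_0$. By (5),

$$T^\star=\Theta(\min\{\chi\sqrt\kappa,\ n^2\kappa\}).$$

Already for $\chi=\chi_0$ this is $\Theta(n^2\sqrt\kappa)$, while the fixed-graph optimum of [3] is $\Theta(n\sqrt\kappa)$. For large $n$, no linear method can both attain that optimum on the ring and tolerate switching among graphs with the ring's gap.

*PANDA with momentum.* The accelerated scheme in [1] is linear for every schedule of step sizes and momentum weights. Any schedule that guarantees exponent (4) on one network covered by Theorem 1 diverges exponentially on some quadratic problem over some sequence satisfying Assumption 1.

## VI. Conclusions and further work

For ill-conditioned problems, the rate of a linear method is determined by the worst network it must tolerate, whichever positive semi-definite sequence in the class it runs on. This obstruction disappears when each undirected graph lasts for two exchanges.

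The lower bound does not cover methods that adapt their coefficients to the data or to individual link weights. It also uses stability for all $n$ and $p$, and the diverging instance may be much larger than the given network. It remains open how small that instance can be, and whether (5) holds on every fixed graph when $\kappa<\chi^2$.

## Appendix

### Proof of (A1)

The set $\mathcal W=\mathcal W_n(\chi)$ is compact and convex. Fix $\epsilon>0$. For $\ell=1,2,\dots$, consider the set of sequences with $\|P_k[I,W(t)]\|\le\ell e^{\epsilon k}$ for all $k$. These sets are closed in the compact metrizable space $\mathcal W^{\mathbb N}$. They cover it, by Assumption 3 applied to a basis of vectors $b$.

By Baire's theorem, one of them has an interior point $\{W^\circ(t)\}$. Hence there are $k_0$ and $\theta\in(0,1)$ such that this set contains every sequence with

$$W(t)\in(1-\theta)W^\circ(t)+\theta\mathcal W\qquad\text{for }t<k_0 .$$

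Any $W\in\mathcal W$ can be written as the affine combination

$$W=\tfrac1\theta\big((1-\theta)W^\circ(t)+\theta W\big)-\tfrac{1-\theta}\theta W^\circ(t).$$

Linearity in each pair now gives $\|P_k\|\le(2/\theta)^{k_0}\ell e^{\epsilon k}$ for all sequences. Since $\epsilon$ was arbitrary, (A1) follows. ∎

### Proof of (A2)

*Realizing the model by agents.* Let $\mathcal U$ be the unitary group of $\ker Q$, with Haar probability measure, and let $d=\dim\ker Q$. Consider the probability density

$$\phi(U)\propto(d+\operatorname{Re}\operatorname{tr}U)^\ell .$$

It is invariant under conjugation and inversion, so $\int\phi(U)U\,dU=\rho I$ for a real $\rho\le1$. It concentrates at the identity as $\ell\to\infty$, so $\rho\to1$. Take $\ell$ large enough that $\rho>0$.

We use the theorem of Seymour and Zaslavsky [17]. On a compact path-connected space with a probability measure of full support, the integrals of any finitely many continuous functions equal their averages over a suitable finite set. Choose $U_1,\dots,U_{n'}\in\mathcal U$ that average exactly all polynomials of degree at most $\ell+1$ in the real and imaginary parts of the entries. In particular, $\sum_jU_j=0$.

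For a Hermitian $G\in\mathcal U$, put $\bar w_{ij}=\phi(GU_i^*U_j)/n'$. These weights are nonnegative. They are symmetric, because $\operatorname{Re}\operatorname{tr}(GU_i^*U_j)=\operatorname{Re}\operatorname{tr}(GU_j^*U_i)$. Exact averaging and the substitution $U=U_iGU'$ give

$$\sum_j\bar w_{ij}=1,\qquad\sum_j\bar w_{ij}U_j=\rho\,U_iG .\tag{8}$$

Every Hermitian contraction is a convex combination of Hermitian unitaries. Hence a symmetric stochastic matrix $\bar W$ satisfying (8) exists for every Hermitian contraction $G$ on $\ker Q$.

Extend each $U_i$ by the identity on the range of $Q$. Identify $\mathcal H$ with $\mathbb R^{2\dim\mathcal H}$, and give agent $i$ the Hessian $U_i(\mu I+(L-\mu)E)U_i^*$. Under the scaled isometry $\xi\mapsto(U_i\xi)_i$, the Hessian projection acts as $E$ and $\Pi$ acts as $Q$.

For an admissible $M$, take $G=(M-Q)/(1-a)$ on $\ker Q$. The matrix $a\Pi+(1-a)\bar W$ belongs to $\mathcal W_{n'}(\chi)$ and acts as $M_\rho=Q+\rho(M-Q)$. Also,

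$$(I,M)=\rho^{-1}(I,M_\rho)-(\rho^{-1}-1)(I,Q).$$

The Hessians do not depend on $M$. By (A1), the supremum $\Gamma_k$ of $\|P_k[I,M_t]\|$ over admissible sequences is therefore at most $(2/\rho-1)^k$ times a subexponential sequence. Letting $\rho\to1$ shows that $\Gamma_k$ is subexponential.

*Inserting the contractions.* Suppose first that the $Z_t$ are unitary. Put $\Sigma_0=I$ and $\Sigma_{t+1}=Z_t\Sigma_t$. These operators commute with $E$, so each product in (6) telescopes:

$$P_k[Z_t,Z_tM_t]=\Sigma_k\,P_k[I,\Sigma_t^*M_t\Sigma_t].$$

They also commute with $Q$, so $\Sigma_t^*M_t\Sigma_t$ is admissible and the norm is at most $\Gamma_k$.

The operators commuting with $E$ and $Q$ form a finite-dimensional $*$-algebra. A contraction in it has a polar decomposition $Z=U|Z|$ with $U$ a unitary of the algebra. Thus $Z$ is the mean of the two unitaries $U(|Z|\pm\mathrm i\sqrt{I-|Z|^2})$. Linearity in each pair completes the proof. ∎

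### Proof of (A3)

Consider the larger model

$$\tilde{\mathcal H}=\mathcal H\oplus\mathcal H_1\oplus\mathcal H_1,\qquad\tilde E=E\oplus E|_{\mathcal H_1}\oplus E|_{\mathcal H_1},\qquad\tilde Q=Q\oplus0\oplus0 .$$

Writing $\xi_1$ for the component of $\xi$ in $\mathcal H_1$, define

$$Y\xi=(D\xi,\ \sqrt s\,D_1\xi_1,\ 0),\qquad X^*\xi=(D^*\xi,\ 0,\ \sqrt s\,D_1^*\xi_1).$$

Both maps are contractions, since $(1+s)e^{-s}\le1$. Both intertwine $(E,Q)$ with $(\tilde E,\tilde Q)$. Define the block row

$$\tilde R_t=\big(R_t,\ \ s^{-1/2}(B_t-R_t)|_{\mathcal H_1},\ \ s^{-1/2}(A_t-R_t)|_{\mathcal H_1}\big).$$

Then $\tilde R_t\tilde Q=0$ and $\|\tilde R_t\|^2\le1-a+\frac12\le2-2a$. Hence $M_t=I-a\tilde Q^\perp-\tilde R_t^*\tilde R_t$ is admissible. Since $\tilde R_tY=B_tD$ and $\tilde R_tX^*=A_tD^*$, we have

$$XY=D^2,\qquad XM_tY=D(I-aQ^\perp-A_t^*B_t)D .$$

Regrouping each product in (6) gives, for $k\ge1$,

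$$P_k[XY,XM_tY]=X\,P_k[Z_t,Z_tM_t]\,Y,$$

where $Z_t=YX$ for $t<k-1$ and $Z_{k-1}=I$. These are contractions commuting with $\tilde E$ and $\tilde Q$, so (A2) applies. ∎

### Proof of (A4)

We use $m$ copies of the problem with separate angles. Each copy has its own weak mixing of strength $a$, and all copies share the remaining mixing. Applying (7) to each angle makes most angles real, so only a small fraction of the shared mixing is non-Hermitian.

*Step 1: factoring the network.* Let $\Delta_t$ have one row $\sqrt{w_{ij}(t)}\,(e_i-e_j)^T$ for each pair $i<j$. Then $\Delta_t^T\Delta_t=I-W(t)$, so the squares of its nonzero singular values lie in $[a,1]$. Replace each nonzero singular value $\tau$ by $\sqrt{\tau^2-a}$, and call the result $C_t$. Then

$$C_t^TC_t=I-W(t)-a(I-\Pi),\quad C_t\Pi=0,\quad\|C_t\|^2\le1-a,\quad\|C_t-\Delta_t\|\le\sqrt a .$$

Tensor these matrices with $I_2$, and let $K'=\operatorname{diag}\big(\frac{\alpha_i+\alpha_j}2\big)_{i<j}\otimes\Omega$. The $(i,j)$ block of $(\Delta_tK-K'\Delta_t)\xi$ is

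$$\tfrac12\sqrt{w_{ij}(t)}\,(\alpha_i-\alpha_j)\,\Omega(\xi_i+\xi_j).$$

Thus $\|\Delta_tK-K'\Delta_t\|^2\le\beta/2$. Since $\|K\|,\|K'\|\le1$,

$$\|C_tK-K'C_t\|^2\le\big(\sqrt{\beta/2}+2\sqrt a\big)^2\le\beta+8a .$$

Put $C_t(\zeta)=e^{-\zeta K'}C_te^{\zeta K}$ and $Q(\zeta)=e^{-\zeta K}\Pi e^{\zeta K}$. The matrices $K$ and $K'$ are real and skew-symmetric. Each exponential therefore has norm at most $e^{|\operatorname{Im}\zeta|}$, and

$$e^{-\zeta K}W(t)e^{\zeta K}=I-a(I-Q(\zeta))-C_t(\zeta)^TC_t(\zeta).\tag{9}$$

Integrating the derivative of $C_t(\zeta)$ along a vertical segment gives, for real $\theta$,

$$\|C_t(\theta\pm\mathrm i)-C_t(\theta)\|^2\le\Big(\frac{e^2-1}2\Big)^2(\beta+8a)\le11(\beta+8a).\tag{10}$$

*Step 2: the copies.* Let $\zeta_1,\dots,\zeta_m$ lie in the strip $0\le\operatorname{Im}\zeta\le1$. On $(\mathbb C^{2n})^m$, with $E$ acting on each copy, define

$$D=\bigoplus_le^{\mathrm is\zeta_l/2}I,\qquad\Lambda_t=a\bigoplus_l\big(I-Q(\zeta_l)\big)+\frac1m\big[C_t(\zeta_l)^TC_t(\zeta_{l'})\big]_{l,l'},$$

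$$\Theta_k(\zeta_1,\dots,\zeta_m)=P_k[D^2,\ D(I-\Lambda_t)D].$$

The function $\Theta_k$ is entire and is bounded on the product of the strips. If all $\zeta_l$ equal $\zeta$, the vectors $(\xi,\dots,\xi)$ form an invariant subspace. By (9), $\Theta_k$ acts on it as $e^{\mathrm isk\zeta}\Phi_k(\zeta)$. Applying (7) in each variable yields

$$\frac1k\log\|\Phi_k(\zeta)\|\le s\operatorname{Im}\zeta+\mathbb E\,\frac1k\log\|\Theta_k(\zeta_1,\dots,\zeta_m)\|,\tag{11}$$

where the $\zeta_l$ are independent with law $\omega_\zeta$.

*Step 3: a uniform bound.* Throughout the strips, $\|D\|\le1$ and $\|\Lambda_t-aI\|\le ae^2+e^4\le60$. Apply (A3) with $\mathcal H_0=0$, $Q=0$ and

$$R_t=0,\qquad A_t=\sqrt{60}\,I,\qquad B_t=(\Lambda_t-aI)/\sqrt{60},$$

using $240$ in place of $s$ and $e^{-120}D$ in place of $D$. This gives

$$\|\Theta_k\|\le e^{240k}\,\Gamma_k,\tag{12}$$

where $\Gamma_k$ is subexponential and does not depend on the angles. Together with (11), this proves the uniform bound in (A4).

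*Step 4: typical boundary points.* Fix a point at which every $\operatorname{Im}\zeta_l$ is $0$ or $1$. Let $J=\{l:\operatorname{Im}\zeta_l=1\}$, and suppose that $|J|\le2\eta m$.

Let $\mathcal H_1$ consist of the copies in $J$. Let $Q$ be zero on these copies and equal to the orthogonal projection $Q(\zeta_l)$ on each other copy. Since $D$ is scalar on each copy, it meets the first condition of (A3). Define

$$\begin{aligned}
B_t\xi&=\Big(m^{-1/2}\sum_lC_t(\zeta_l)\xi_l,\ \ \big(\sqrt a\,\Pi e^{\zeta_lK}\xi_l\big)_{l\in J}\Big),\\
A_t\xi&=\Big(m^{-1/2}\sum_lC_t(\bar\zeta_l)\xi_l,\ \ \big(-\sqrt a\,\Pi e^{\bar\zeta_lK}\xi_l\big)_{l\in J}\Big),\\
R_t\xi&=\Big(m^{-1/2}\sum_lC_t(\operatorname{Re}\zeta_l)\xi_l,\ \ 0\Big).
\end{aligned}$$

Then $\Lambda_t=aQ^\perp+A_t^*B_t$, $R_tQ=0$ and $\|R_t\|^2\le1-a$. The differences $A_t-R_t$ and $B_t-R_t$ vanish on $\mathcal H_0$. By (10), the Cauchy–Schwarz inequality and $2\eta\le1$, their squared norms are at most

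$$11(\beta+8a)\frac{|J|}m+e^2a\le22\eta\beta+96a=\frac s4 .$$

By (A3), $\|\Theta_k\|$ is subexponential at this point.

*Step 5: conclusion.* Let $0\le\operatorname{Im}\zeta\le\eta$. By (12), Fatou's lemma applies to (11). Steps 3 and 4 give

$$\limsup_k\frac1k\log\|\Phi_k(\zeta)\|\le s\eta+240\Pr\big(|J|>2\eta m\big).$$

The variable $|J|$ is binomial with mean at most $\eta m$. By Chebyshev's inequality, the probability is at most $1/(\eta m)$. Letting $m\to\infty$ proves (A4). ∎

### Proof of (A5)

We have

$$H_i(\zeta)=\frac{L+\mu}2I-\frac{L-\mu}2\begin{pmatrix}\cos2\alpha_i\zeta&\sin2\alpha_i\zeta\\ \sin2\alpha_i\zeta&-\cos2\alpha_i\zeta\end{pmatrix}.$$

Using $\cosh u\ge1+u^2/2$, we obtain for real $y$

$$4\det\bar H(\mathrm iy)=(L+\mu)^2-\frac{(L-\mu)^2}{n^2}\sum_{i,j}\cosh\big(2(\alpha_i-\alpha_j)y\big)\le4\mu L-4(L-\mu)^2\sigma^2y^2 .$$

The determinant is positive at $y=0$, so it vanishes at some $0<y_0\le\frac{\sqrt\kappa}{\sigma(\kappa-1)}$. Since $\sigma\le1$, we have $\kappa\ge36$, and hence $y_0\le\frac{12}{35}\eta$. ∎

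### Proof of Theorem 2

The iterates $y$ and $v$ stay in $\mathcal Y$. Let $\gamma=1/\sqrt\kappa$, and define $F=\mu(f^*-f^*(y^\star))$ on $\mathcal Y$. This function is $1$-smooth and $\gamma^2$-strongly convex. On $\mathcal Y$ we have $\lambda I\preceq\Lambda\preceq\frac13I$, with $\lambda=1/(6\chi)$.

Put $\bar y=y+\Lambda v$, and let $h\in\mathcal Y$ be the gradient of $F$ at $\bar y$. One iteration reads

$$y^+=\bar y-\Lambda h,\qquad v^+=v-\Lambda(h+\gamma v).$$

Smoothness, convexity and expansion of the square give, respectively,

$$F(y^+)\le F(\bar y)-\tfrac56h^T\Lambda h,\qquad F(\bar y)\le F(y)+h^T\Lambda v,$$

$$\tfrac12\|v^+\|^2\le\tfrac12\|v\|^2-h^T\Lambda v+\tfrac13h^T\Lambda h-\tfrac23\gamma\,v^T\Lambda v .$$

The energy $\mathcal E=F(y)+\frac12\|v\|^2$ therefore satisfies

$$\mathcal E^+\le\mathcal E-\tfrac\lambda2\|h\|^2-\tfrac23\gamma\lambda\|v\|^2 .\tag{13}$$

Also, $\|x-x^\star\|\le\|\bar y-y^\star\|/\mu=O(\sqrt{\mathcal E})$, so it suffices to bound $\mathcal E$.

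*Arbitrary sequences.* Strong convexity gives $\|h\|^2\ge2\gamma^2F(\bar y)\ge2\gamma^2F(y^+)$. Let $\rho=\lambda\gamma^2$ and $V=\mathcal E+\rho F(y)$, so that $\mathcal E\le V\le2\mathcal E$. By (13),

$$V^+\le\mathcal E-\tfrac\rho2\|v\|^2=V-\rho\mathcal E\le(1-\rho/2)V .$$

This is the first claim.

*A fixed matrix.* Now take $\lambda=1/(6\chi_0)$ and put $u=\Lambda^{-1}(y-y^\star-v)$, with the inverse taken on $\mathcal Y$. Then

$$u^+=u+(1+\gamma)v,\qquad\Lambda u^+=\bar y-y^\star-(I-\gamma\Lambda)v .$$

Using $h^T(\bar y-y^\star)\ge F(\bar y)+\frac{\gamma^2}2\|\bar y-y^\star\|^2$ and Young's inequality, we obtain

$$\begin{aligned}(v^+)^Tu^+-v^Tu&=(1+\gamma)\|v\|^2-(h+\gamma v)^T\Lambda u^+\\&\le-F(y^+)+\tfrac12\|h\|^2+4\|v\|^2 .\end{aligned}\tag{14}$$

Let $\epsilon=\gamma\lambda/8$ and $V=\mathcal E+\epsilon v^Tu+\epsilon F(y)$. Since

$$\epsilon|v^Tu|\le\tfrac\gamma8\|v\|\big(\|y-y^\star\|+\|v\|\big)\le\tfrac38\mathcal E,$$

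we have $\frac58\mathcal E\le V\le2\mathcal E$. Adding $\epsilon$ times (14) to (13) gives

$$V^+\le V-\epsilon F(y)-\epsilon\|v\|^2\le(1-\epsilon/2)V .$$

As $\epsilon/2=1/(96\chi_0\sqrt\kappa)$, the second claim follows. ∎
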